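\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\kb}[1]{|#1\rangle\langle#1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\U}{\operatorname{U}}
\newcommand{\PM}{\operatorname{pm}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent\textbf{Proof.\ }}{\hfill$\Box$\medskip}

\title{Quantum state estimation and large deviations\\ without dimension formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Keyl's large deviation principle for the estimation of a density matrix
  $\rho$ from $\rho^{\otimes N}$, valid for all $\rho$ including singular ones. A triangular
  factorization shows that the estimate is the unique maximizer of its own likelihood. The upper bound
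  then follows by averaging the identity ``total probability equals one'' over the state space, and the
  lower bound follows from the upper bound. No dimension or multiplicity of a representation is
  estimated, and no theorem of large deviation theory is used.
\end{abstract}

\section{Introduction}

Suppose that $N$ quantum systems with $d$ levels have been prepared independently in an unknown state
$\rho$, and that a joint measurement on them returns an estimate $\sigma$. For a good sequence of
measurements, the probability of landing near a fixed wrong answer $\sigma$ decays like
$\exp(-NI(\rho,\sigma))$, and the \emph{rate function} $I$ measures the quality of the sequence. In
\cite{Keyl} Keyl constructed such measurements from highest weight vectors of the unitary group. His main
theorem \cite[Theorem 3.2]{Keyl} states that they obey the large deviation principle, with a rate function
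given by principal minors. This function is now called the reverse relative entropy. Its optimality among
covariant schemes, conjectured in \cite{Keyl}, was recently proved in \cite{GMPW1}.

The proofs of Keyl's theorem known to us follow three routes.
1.~The original one starts from the large deviation principle for Young frames \cite{Duffield,KW}, applies
Varadhan's theorem and its converse, and treats singular $\rho$ in a second pass.
2.~Botero, Christandl and Vrana \cite{BCV}, and Franks and Walter \cite{FW}, work with moment maps of
general compact groups and obtain the rate function from a variational problem. The lower bound in
\cite[Theorem 1.1]{BCV} is stated for invertible $\rho$.
3.~The simplest route so far is the method of types. It is carried out by Grootveld \cite{Grootveld} for a
discretized measurement, with further details for singular $\rho$ given by Liu and Hayashi \cite{LH};
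cf.\ also \cite[Theorem 4.2]{GMPW2}. One computes the probability of an outcome and inserts the estimates
\begin{equation} \label{eq:dims}
  \begin{gathered}
  \dim\scr{H}_Y \le (N+1)^{d(d-1)/2},\\
  (N+d)^{-d(d+1)/2}\,e^{NH(Y/N)} \le \dim\scr{K}_Y \le e^{NH(Y/N)}
  \end{gathered}
\end{equation}
for the irreducible representations of the unitary and the symmetric group with Young frame $Y$ (here $H$
is the Shannon entropy). These come from the dimension formulas of Weyl and Frobenius together with bounds
on multinomial coefficients. One then counts Young frames for the upper bound. For the lower bound one
approximates a given state by possible outcomes of the same rank.

The purpose of this paper is to show that the estimates (\ref{eq:dims}), the counting and the approximation
can all be omitted. The distribution of the estimate has the form
$e^{-N\hat I(\rho,\sigma)}\nu_N(d\sigma)$, where $\hat I$ is Keyl's function and all dimensions are
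absorbed into a measure $\nu_N$ which does not depend on $\rho$. This distribution has total mass one for
\emph{every} $\rho$, and that is all we need to know about $\nu_N$. What takes the place of the omitted
steps is the volume of a rescaled convex set (Lemma \ref{lem:mass}).

The individual tools have precedents. The formula for the outcome distribution is Keyl's, and evaluating
it by a triangular factorization is standard (cf.\ the Iwasawa decomposition in \cite{BCV}). Audenaert and
Datta \cite{AD} express $\hat I$ through ratios of successive minors, as we do in (\ref{eq:pivots}). The
volume argument is borrowed from Blum and Kalai's analysis of universal portfolios \cite{BK}, and the
quantity it bounds is known in source coding as Shtarkov's sum \cite{Shtarkov}. Deriving a lower bound from
consistency by a change of measure is Cram\'er's method \cite{DZ}, which is also used in \cite{BCV}.
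Restrictions on the rank, as a way to handle singular states, occur in \cite{Keyl,LH}. Our contribution is
the observation that with these tools the whole theorem follows from the normalization of the measurement.

Section \ref{sec:defs} fixes the terminology and Section \ref{sec:main} states the theorem. The complete
proof is in Section \ref{sec:proof}. Section \ref{sec:further} contains two consequences of it.

\section{Basic definitions}
\label{sec:defs}

We keep the notation of \cite{Keyl}, so that the two proofs are easy to compare.

\subsection{State estimation}

Let $\scr{S}$ be the compact convex set of density matrices on $\scr{H}=\mathbb{C}^d$, and let
\begin{equation}
  \Sigma=\Bigl\{x\in\mathbb{R}^d \Bigm| x_1\ge\dots\ge x_d\ge0,\ \textstyle\sum_j x_j=1\Bigr\}
\end{equation}
be the set of ordered spectra. We always put $x_{d+1}=0$. Each $\sigma\in\scr{S}$ can be written as
$U\rho_xU^*$ with $U\in\U(d)$, $\rho_x=\diag(x_1,\dots,x_d)$ and a unique $x=s(\sigma)\in\Sigma$.

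An \emph{estimation scheme} is a sequence of positive operator valued measures $E_N$ on the Borel sets of
$\scr{S}$, where $E_N$ acts on $\scr{H}^{\otimes N}$ and $E_N(\scr{S})=\one$. For the input state $\rho$,
the estimate is distributed according to the probability measure
\begin{equation}
  \mu_{N,\rho}(\Delta)=\tr\bigl(\rho^{\otimes N}E_N(\Delta)\bigr).
\end{equation}
The scheme is \emph{consistent} if $\mu_{N,\rho}(B)\to1$ for each $\rho$ and each open set $B\ni\rho$.

\subsection{Large deviations}

\begin{defi} \label{def:ldp}
  A scheme satisfies the \emph{large deviation principle} with rate function
  $I:\scr{S}\times\scr{S}\to[0,\infty]$ if the following holds for every $\rho\in\scr{S}$.
  \begin{enumerate}
  \item $I(\rho,\,\cdot\,)$ is lower semicontinuous.
  \item $I(\rho,\sigma)=0$ if and only if $\sigma=\rho$.
  \item For all closed $C\subset\scr{S}$ and all open $O\subset\scr{S}$,
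    \begin{align}
      \limsup_{N\to\infty}\frac1N\ln\mu_{N,\rho}(C)&\le-\inf_{\sigma\in C}I(\rho,\sigma),
      \label{eq:upper}\\
      \liminf_{N\to\infty}\frac1N\ln\mu_{N,\rho}(O)&\ge-\inf_{\sigma\in O}I(\rho,\sigma).
      \label{eq:lower}
    \end{align}
  \end{enumerate}
\end{defi}

This is \cite[Definition 2.2]{Keyl}. The compactness of level sets required there follows from the first
condition, because $\scr{S}$ is compact.

\section{Summary of the main result}
\label{sec:main}

\subsection{The estimation scheme}

The scheme is defined through the Schur--Weyl decomposition \cite{GW}
\begin{equation} \label{eq:SW}
  \scr{H}^{\otimes N}=\bigoplus_Y\scr{H}_Y\otimes\scr{K}_Y,\qquad
  A^{\otimes N}=\bigoplus_Y\pi_Y(A)\otimes\one .
\end{equation}
The sum is orthogonal and runs over the Young frames, i.e.\ the integer vectors $Y_1\ge\dots\ge Y_d\ge0$
with sum $N$. Here $A$ is any complex $d\times d$ matrix and $\pi_Y$ is the irreducible polynomial
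representation with highest weight $Y$. In particular $\pi_Y(A^*B)=\pi_Y(A)^*\pi_Y(B)$. A unit vector
$\phi_Y\in\scr{H}_Y$ is a \emph{highest weight vector} if
\begin{equation} \label{eq:hw}
  \pi_Y(T)\phi_Y=T_{11}^{Y_1}\cdots T_{dd}^{Y_d}\,\phi_Y\quad\text{for all upper triangular }T.
\end{equation}
(One usually asks this for invertible $T$; the rest follows by continuity. Throughout the paper $0^0=1$.)
With the Haar probability measure $dU$, Keyl's scheme is
\begin{equation} \label{eq:scheme}
  \hat E_N(\Delta)=\sum_Y\dim\scr{H}_Y\int_{\{U\,|\,U\rho_{Y/N}U^*\in\Delta\}}
  \kb{\pi_Y(U)\phi_Y}\otimes\one\;dU .
\end{equation}
It is normalized, because by Schur's lemma the average of $\kb{\pi_Y(U)\phi_Y}$ over $\U(d)$ is
$\one/\dim\scr{H}_Y$. These facts are needed to define the scheme, and we will use no other representation
theory.

\subsection{The rate function}

Let $\PM_k(A)$ be the determinant of the upper left $k\times k$ block of $A$.

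\begin{thm}[Keyl] \label{thm:main}
  The scheme $(\hat E_N)_{N\in\mathbb{N}}$ is consistent and satisfies the large deviation principle with
  the rate function
  \begin{equation} \label{eq:rate}
    \hat I(\rho,U\rho_xU^*)=\sum_{k=1}^d\Bigl(x_k\ln x_k-(x_k-x_{k+1})\ln\PM_k(U^*\rho U)\Bigr),
  \end{equation}
  where $x\in\Sigma$, $U\in\U(d)$, $\ln0=-\infty$ and $0\ln0=0$.
\end{thm}

The right hand side depends on $U$ only through $\sigma=U\rho_xU^*$. Indeed, the $k$-th minor contributes
only if $x_k>x_{k+1}$. In that case the first $k$ columns of $U$ form an orthonormal basis of the spectral
subspace of $\sigma$ for $[x_k,1]$, and the minor is the determinant of the compression of $\rho$ to this
subspace.

\section{The likelihood function}
\label{sec:proof}

From now on $\mu_{N,\rho}$ refers to the scheme (\ref{eq:scheme}). To avoid infinite values we work with
$L=e^{-\hat I}$, that is
\begin{equation} \label{eq:L}
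  L(\rho,\sigma)=\prod_{k=1}^d x_k^{-x_k}\,\PM_k(U^*\rho U)^{x_k-x_{k+1}},\qquad\sigma=U\rho_xU^*.
\end{equation}

\subsection{Triangular factorization}

The QR decomposition gives $\rho^{1/2}U=VT$ with $V$ unitary and $T$ upper triangular, whether or not
$\rho$ is invertible. Thus
\begin{equation} \label{eq:T}
  U^*\rho U=T^*T,\qquad\text{and we put}\quad q_j=|T_{jj}|^2 .
\end{equation}
The upper left $k\times k$ block of $T^*T$ is $T_k^*T_k$, where $T_k$ is the corresponding block of $T$.
Hence, if $r$ denotes the rank of $\sigma$,
\begin{equation} \label{eq:pivots}
  \PM_k(U^*\rho U)=q_1\cdots q_k\quad\text{and}\quad
  L(\rho,\sigma)=\prod_{j=1}^r\Bigl(\frac{q_j}{x_j}\Bigr)^{x_j}.
\end{equation}

\begin{lem} \label{lem:max}
  We have $L(\rho,\sigma)\le1$, with equality if and only if $\rho=\sigma$.
\end{lem}

\begin{pf}
  The inequality between the geometric and the arithmetic mean, with weights $x_1,\dots,x_r$, gives
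  \begin{equation}
    L(\rho,\sigma)\le\sum_{j=1}^r q_j\le\sum_{i,j=1}^d|T_{ij}|^2=\tr\rho=1 .
  \end{equation}
  Suppose that $L(\rho,\sigma)=1$. Equality in the first step makes the ratios $q_j/x_j$, $j\le r$, all
  equal, and hence equal to $1$. Equality in the second makes all entries of $T$ other than
  $T_{11},\dots,T_{rr}$ vanish. So $T^*T=\rho_x$, i.e.\ $\rho=\sigma$. Conversely, for $\rho=\sigma$ we
  can take $T=\rho_x^{1/2}$ and get $L=1$.
\end{pf}

\subsection{Continuity properties}

If $\rho$ is singular, $L(\rho,\,\cdot\,)$ is not continuous. The following two weaker properties hold for
all states.

\begin{lem} \label{lem:cont}
  \begin{enumerate}
  \item $L$ is upper semicontinuous on $\scr{S}\times\scr{S}$, and in particular Borel measurable.
  \item If $0<c<L(\rho,\sigma)$, then $L(\rho,\tau)\ge c\,L(\sigma,\tau)$ for all $\tau$ in some
    neighborhood of $\sigma$.
  \end{enumerate}
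\end{lem}

\begin{pf}
  Both claims can be tested on sequences $\tau_n=U_n\rho_{x(n)}U_n^*\to\sigma$. Since $\Sigma\times\U(d)$
  is compact, we may pass to a subsequence and assume $x(n)\to x$ and $U_n\to U$. Then $\sigma=U\rho_xU^*$.

  1. The minors in (\ref{eq:L}) are continuous in $(\rho,U)$ and lie in $[0,1]$, and $t\mapsto t^{-t}$ is
  continuous on $[0,1]$. The function $(a,t)\mapsto a^t$ on $[0,1]^2$ is continuous except at $(0,0)$,
  where it takes its largest value $1$. So (\ref{eq:L}) is a product of bounded, nonnegative, upper
  semicontinuous functions of $(\rho,x,U)$, and the claim follows.

  2. Suppose that $L(\rho,\tau_n)<c\,L(\sigma,\tau_n)$ for all $n$, and let $r$ be the rank of $\sigma$.
  The minors of $U_n^*\sigma U_n$ of order $k>r$ vanish. Since $L(\sigma,\tau_n)>0$, their exponents
  vanish too, which means $x_k(n)=0$ for $k>r$. Hence the factors of $L(\rho,\tau_n)$ with $k>r$ equal
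  $1$, as do those of $L(\rho,\sigma)$. For $k\le r$ we have $\PM_k(U^*\rho U)>0$, by (\ref{eq:pivots})
  and $L(\rho,\sigma)>0$, so the remaining factors converge to those of $L(\rho,\sigma)$. Thus
  $L(\rho,\tau_n)\to L(\rho,\sigma)>c$. This contradicts $L(\rho,\tau_n)<c\,L(\sigma,\tau_n)\le c$.
\end{pf}

\subsection{The distribution of the estimate}

\begin{lem} \label{lem:density}
  For each $N$ there is a finite measure $\nu_N$ on $\scr{S}$ such that
  \begin{equation} \label{eq:density}
    \mu_{N,\rho}(\Delta)=\int_\Delta L(\rho,\sigma)^N\,\nu_N(d\sigma)
  \end{equation}
  for all $\rho\in\scr{S}$ and all Borel sets $\Delta$.
\end{lem}

\begin{pf}
  Put $x=Y/N$. By (\ref{eq:T}), (\ref{eq:hw}) and (\ref{eq:pivots}),
  \begin{equation}
    \langle\phi_Y,\pi_Y(U^*\rho U)\phi_Y\rangle=\|\pi_Y(T)\phi_Y\|^2=\prod_jq_j^{Y_j}
    =L(\rho,U\rho_xU^*)^N\prod_jx_j^{Y_j}.
  \end{equation}
  Taking the trace of (\ref{eq:scheme}) against $\rho^{\otimes N}$ therefore gives (\ref{eq:density}) with
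  \begin{equation}
    \nu_N(\Delta)=\sum_Y c_Y\int_{\{U\,|\,U\rho_{Y/N}U^*\in\Delta\}}dU ,
  \end{equation}
  where $c_Y=\dim\scr{H}_Y\dim\scr{K}_Y\prod_j(Y_j/N)^{Y_j}$ does not depend on $\rho$.
\end{pf}

The explicit form of $\nu_N$ will not be used again.

\subsection{Averaging}

\begin{lem} \label{lem:mass}
  We have $\nu_N(\scr{S})\le e\,(N+1)^{d^2-1}$.
\end{lem}

\begin{pf}
  The set $\scr{S}$ is a convex body in the affine space of Hermitian matrices of trace one, which has
  dimension $d^2-1$. Let $d\omega$ be Lebesgue measure on this space, scaled so that $\scr{S}$ has volume
  one. For $\sigma=U\rho_xU^*$ and $0<\lambda<1$, the subset $\lambda\sigma+(1-\lambda)\scr{S}$ of
  $\scr{S}$ has volume $(1-\lambda)^{d^2-1}$. Each $\omega$ in it satisfies $\omega\ge\lambda\sigma$.
  The determinant is monotone on positive semidefinite matrices, so
  $\PM_k(U^*\omega U)\ge\lambda^k\PM_k(U^*\sigma U)$. Since $\sum_kk(x_k-x_{k+1})=1$, this gives
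  $L(\omega,\sigma)\ge\lambda L(\sigma,\sigma)=\lambda$. Now we integrate $\mu_{N,\omega}(\scr{S})=1$ over
  $\omega$, using (\ref{eq:density}) and Fubini's theorem:
  \begin{equation}
    1=\int_{\scr{S}}\int_{\scr{S}}L(\omega,\sigma)^N\,d\omega\;\nu_N(d\sigma)
    \ge\lambda^N(1-\lambda)^{d^2-1}\,\nu_N(\scr{S}).
  \end{equation}
  It remains to take $\lambda=N/(N+1)$, for which $\lambda^N\ge1/e$.
\end{pf}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemmas \ref{lem:max} and \ref{lem:cont}, the function $\hat I=-\ln L$ takes values in $[0,\infty]$ and
satisfies the first two conditions of Definition \ref{def:ldp}.

\emph{Upper bound.} Lemmas \ref{lem:density} and \ref{lem:mass} give, for every nonempty Borel set
$\Delta$,
\begin{equation} \label{eq:finite}
  \mu_{N,\rho}(\Delta)\le e\,(N+1)^{d^2-1}\sup_{\sigma\in\Delta}L(\rho,\sigma)^N .
\end{equation}
This implies (\ref{eq:upper}).

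\emph{Consistency.} Let $B\neq\scr{S}$ be an open neighborhood of $\rho$. The upper semicontinuous function
$L(\rho,\,\cdot\,)$ attains a maximum on the compact set $\scr{S}\setminus B$, and this maximum is less
than $1$ by Lemma \ref{lem:max}. Hence (\ref{eq:finite}) shows $\mu_{N,\rho}(B)\to1$.

\emph{Lower bound.} Let $O$ be open, let $\sigma\in O$ have $\hat I(\rho,\sigma)<\infty$, and let
$0<c<L(\rho,\sigma)$. Choose an open neighborhood $B\subset O$ of $\sigma$ as in part 2 of Lemma
\ref{lem:cont}. Then
\begin{equation}
  \mu_{N,\rho}(O)\ge\int_BL(\rho,\tau)^N\nu_N(d\tau)\ge c^N\int_BL(\sigma,\tau)^N\nu_N(d\tau)
  =c^N\mu_{N,\sigma}(B).
\end{equation}
Consistency for the input state $\sigma$ gives $\mu_{N,\sigma}(B)\to1$, so the left hand side of
(\ref{eq:lower}) is at least $\ln c$. Letting $c$ increase to $L(\rho,\sigma)$ and taking the supremum over
$\sigma$ proves (\ref{eq:lower}). If $O$ contains no such $\sigma$, then (\ref{eq:lower}) is trivial.
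\hfill$\Box$

\section{Further consequences}
\label{sec:further}

\subsection{Estimating the spectrum}

The large deviation principle for the spectrum \cite{KW} is an input to the proof in \cite{Keyl}. Here it
comes out as a corollary. The spectrum of the estimate is the normalized Young frame $Y/N$. Since the map
$s$ is continuous, we can apply (\ref{eq:upper}) and (\ref{eq:lower}) to preimages of closed and open
subsets of $\Sigma$. This gives both bounds for $Y/N$, with the rate
\begin{equation}
  \inf_{U\in\U(d)}\hat I(\rho,U\rho_xU^*)=\sum_{j=1}^d\bigl(x_j\ln x_j-x_j\ln s_j(\rho)\bigr).
\end{equation}
To evaluate the infimum we used $\PM_k(U^*\rho U)\le s_1(\rho)\cdots s_k(\rho)$. This holds because the
$j$-th largest eigenvalue of a compression of $\rho$ is at most $s_j(\rho)$, and it is an equality for all
$k$ when $U^*\rho U=\rho_{s(\rho)}$.

\subsection{Beyond covariance}

The invariance of the Haar measure was used only to check that $\hat E_N(\scr{S})=\one$. Theorem
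\ref{thm:main} and the bound (\ref{eq:finite}) therefore remain true, with the same proof, if the measures
$\dim\scr{H}_Y\,dU$ in (\ref{eq:scheme}) are replaced by any finite positive measures $m_Y(dU)$ for which
the resulting observable is normalized. This includes the schemes built from exact unitary designs in
\cite{Grootveld}. Their large deviation principle is thus obtained without any bound on the size of the
designs, and without first showing that the designs become dense in $\U(d)$. The estimates (\ref{eq:dims})
remain useful for finer questions: they give two-sided bounds for individual outcomes at finite $N$, which
our argument does not provide.

\begin{thebibliography}{99}

\bibitem{Keyl} M.~Keyl, \emph{Quantum state estimation and large deviations}, Rev. Math. Phys.
  \textbf{18} (2006), 19--60; arXiv:quant-ph/0412053.

\bibitem{GMPW1} A.~Grootveld, A.~Maloney, J.~Pollack and P.~Wu, \emph{The optimal rate function in
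  covariant quantum state tomography}, arXiv:2606.16948.

\bibitem{Duffield} N.~G.~Duffield, \emph{A large deviation principle for the reduction of product
  representations}, Proc. Amer. Math. Soc. \textbf{109} (1990), 503--515.

\bibitem{KW} M.~Keyl and R.~F.~Werner, \emph{Estimating the spectrum of a density operator}, Phys. Rev. A
  \textbf{64} (2001), 052311.

\bibitem{BCV} A.~Botero, M.~Christandl and P.~Vrana, \emph{Large deviation principle for moment map
  estimation}, Electron. J. Probab. \textbf{26} (2021); arXiv:2004.14504 (whose numbering we use).

\bibitem{FW} C.~Franks and M.~Walter, \emph{Minimal length in an orbit closure as a semiclassical limit},
  arXiv:2004.14872.

\bibitem{Grootveld} A.~Grootveld, \emph{A quantum method of types}, arXiv:2606.27442.

\bibitem{LH} G.~Liu and M.~Hayashi, \emph{Conditional limit theorems for quantum samples under
  highest-weight tomography}, arXiv:2612.48249.

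\bibitem{GMPW2} A.~Grootveld, A.~Maloney, J.~Pollack and P.~Wu, \emph{Refined sample complexities from the
  tomographic rate function}, arXiv:2609.40271.

\bibitem{AD} K.~M.~R.~Audenaert and N.~Datta, \emph{$\alpha$-$z$-R\'enyi relative entropies}, J. Math.
  Phys. \textbf{56} (2015), 022202.

\bibitem{BK} A.~Blum and A.~Kalai, \emph{Universal portfolios with and without transaction costs}, Machine
  Learning \textbf{35} (1999), 193--205.

\bibitem{Shtarkov} Yu.~M.~Shtarkov, \emph{Universal sequential coding of single messages}, Problems Inform.
  Transmission \textbf{23} (1987), 175--186.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed.,
  Springer, 1998.

\bibitem{GW} R.~Goodman and N.~R.~Wallach, \emph{Symmetry, representations, and invariants}, Springer,
  2009.

\end{thebibliography}

\end{document}
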